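# Tossing Coins Under Convex Constraints: When Fano's Bound Is the Minimax Rate up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of the success probabilities of $n$ independent coins, given that they lie in a known compact convex set $K$. With one toss per coin and Euclidean loss, we prove that Fano's lower bound gives the minimax risk up to a factor of order $\log^{5/2}n$ for every $K\subset[0,1]^n$. A factor of order $\sqrt{\log n}$ can be necessary. With $k\ge\log n$ tosses per coin, Fano's bound is tight in every norm, up to a factor of order $\log^4(nk)$. The same argument covers every norm for i.i.d. sampling from a compact convex family on a finite alphabet. It also covers the convex constrained Gaussian sequence model, where the factor is of order $\log^2n$. For one toss and general norms the conclusion is false. We construct a convex $K\subset[1/4,3/4]^n$ and a Euclidean seminorm for which one toss is polynomially worse than two tosses, and polynomially worse than Gaussian noise.

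## 1 INTRODUCTION

Much of the theory of shape constrained estimation concerns the Gaussian sequence model

$$Y_i=\theta_i+\xi_i,\quad \xi_i\sim\mathcal N(0,1),\quad i\in[n], \tag{1.1}$$

with $\theta$ in a convex set $K$. Neykov [2019] asked how much of this theory carries over to the binary sequence model

$$O_i\sim Ber(p_i),\quad i\in[n],\qquad p\in K\subset[0,1]^n. \tag{1.2}$$

He obtained $\ell_2$ and $\ell_p$ rates for monotone vectors, considered repeated tosses, and left other constraints open. Here we study the minimax risk for all convex constraints at once.

The difficulty is that two geometries are involved, that of the loss and that of the Kullback–Leibler divergence. When they agree, local entropy determines the minimax rate [Le Cam, 1973, Birgé, 1983, Yang and Barron, 1999]. This settles (1.1) under $\ell_2$ loss [Neykov, 2023], and also exponential families with bounded natural parameters [Yi and Neykov, 2025].

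For coins the two geometries separate as soon as probabilities approach $0$ or $1$. For instance, if all coordinates share a value in $[0,n^{-1/2}]$, the $\ell_2$ risk is of order $1$ in (1.1) and of order $n^{-1/4}$ in (1.2). They also separate under $\ell_p$, supremum and Wasserstein losses, and in inverse problems.

Several partial answers are known in this situation. For a single linear functional of a convex model, two-point bounds are tight [Donoho and Liu, 1991, Juditsky and Nemirovski, 2009, Polyanskiy and Wu, 2019]. For Gaussian observations, linear estimates are nearly optimal when $K$ and the dual unit ball of the loss are spectratopes [Juditsky and Nemirovski, 2018]. For general convex models, Chen et al. [2024] characterize sample complexity up to a polynomial gap. We know of no characterization up to logarithms that holds for all convex sets and all norms, even in (1.1).

We give one, and we show that model (1.2) obeys it under $\ell_2$ loss but not under every norm. The obstruction is the feature that Neykov [2019] identified as separating the two models: the errors have unequal, unknown variances.

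### 1.1 Summary of Results

Let $D(\theta,\theta')$ be the Kullback–Leibler divergence between the laws of the entire data set under $\theta$ and $\theta'$. For a seminorm $\|\cdot\|$, define the minimax risk and the *Fano radius* by

$$R=\inf_{\widehat\theta}\sup_{\theta\in K}\mathbb E_\theta\|\widehat\theta-\theta\|,$$

$$\varepsilon^*=\sup\Big\{\min_{s\ne t}\|\theta_s-\theta_t\|:\ M\ge3,\ \ x,\theta_1,\dots,\theta_M\in K,\ \ \max_sD(\theta_s,x)\le\log M\Big\}.$$

Fano's inequality gives $R\gtrsim\varepsilon^*$. For compact convex $K$ we prove the following.

- With one toss per coin and $\ell_2$ loss, $R\lesssim\varepsilon^*\log^{5/2}(2n)$.
- With $k\ge\log n$ tosses per coin and any seminorm, $R\lesssim\varepsilon^*\log^4(2nk)$.
- For $k$ i.i.d. draws from a convex family on $q$ letters and any seminorm, $R\lesssim\varepsilon^*\log(2q)\log^3(2k)$.
- In (1.1), with any seminorm, $R\lesssim\varepsilon^*\log^2(2n)$.
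- With one toss per coin, there are sets and seminorms for which $R\ge n^c\varepsilon^*$, where $c>0$ is an absolute constant.

The upper bounds are information theoretic, and we make no claim about computation.

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$, and $|\cdot|$ denotes the Euclidean norm. The constants $c,C$, and those hidden in $\lesssim$, are absolute. Entropy and mutual information are denoted by $H$ and $I$, and are measured in nats. For a random parameter $\theta$ we put $\theta_U=\mathbb E[\theta\mid U]$. Throughout, $K$ is a nonempty compact convex subset of a normed space, and $\|\cdot\|$ is a continuous seminorm on that space.

### 1.3 Organization

Section 2 states the results for coins and proves the theorem for general norms. Section 3 treats Gaussian noise and compares it with coins. Section 4 lists open questions. The remaining proofs are in the supplement.

## 2 TOSSING COINS UNDER CONVEX CONSTRAINTS

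Our first result allows the probabilities to be arbitrarily close, or equal, to $0$ and $1$.

**Theorem 2.1** (One Toss, Euclidean Loss)**.** In model (1.2) with $\|\cdot\|=|\cdot|$, every compact convex $K\subset[0,1]^n$ satisfies
$$\varepsilon^*/72\le R\le C\log^{5/2}(2n)\,\varepsilon^*.$$

The upper bound is proved in Supplement A.

### 2.1 Minimax optimality

The lower bound is classical. In all our models $D(\cdot,x)$ is convex and vanishes at $x$. Hence for $A\ge1$, *shrinking by $A$*, that is, the map $\theta\mapsto x+(\theta-x)/A$, sends $K$ into itself. It divides distances by $A$, and divides $D(\cdot,x)$ by at least $A$.

**Proposition 2.2** (Fano's Bound)**.** In every model of this paper, $R\ge\varepsilon^*/72$.

*Proof.* Take a configuration in the definition of $\varepsilon^*$, with separation $\varepsilon$, and shrink it by $4$. By Fano's inequality, every test among the resulting points has average error probability at least $1-\frac14-\frac{\log2}{\log3}>\frac19$. An error of the nearest point test forces a loss of at least $\varepsilon/8$. □

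Some logarithmic factor is needed in Theorem 2.1, as we show in Supplement B.

**Proposition 2.3** (A Logarithmic Gap)**.** For every $n\ge4$ there is a compact convex $K\subset[0,1]^n$ such that, with one toss and Euclidean loss, $\varepsilon^*\lesssim1$ and $R\gtrsim\sqrt{\log n}$.

### 2.2 Binomials

With repeated tosses we can handle every loss, and the coins may be replaced by dice. Suppose that we observe independent variables

$$O_{ij}\sim P_{\theta,i},\qquad i\in[n],\ j\in[k], \tag{2.1}$$

on an alphabet of size $q\ge2$, where each map $\theta\mapsto P_{\theta,i}$ is continuous and affine. Let $B\ge1$ be such that, for some $\theta^\circ\in K$,

$$P_{\theta,i}(y)\le\tfrac12e^BP_{\theta^\circ,i}(y)\qquad\text{for all }\theta,i,y. \tag{2.2}$$

One can always take $B=\log(2nq)$: for each pair $(i,y)$ choose a maximizer of $P_{\theta,i}(y)$, and let $\theta^\circ$ be the average of these points.

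**Theorem 2.4** (Repeated Tosses, Arbitrary Norm)**.** In model (2.1), for every compact convex $K$ and every continuous seminorm,
$$\varepsilon^*/72\le R\le C\,B\,n^{1/k}\log^3(2nk)\,\varepsilon^*.$$

**Remark 2.5.** The factor $n^{1/k}$ is at most $e$ when $k\ge\log n$. It equals $1$ when $n=1$, which is i.i.d. sampling from a convex family. The parameter need not be identifiable or finite dimensional.

One example is the mixture version of the problem of Tian et al. [2017]. There $k$ coins have biases drawn independently from an unknown law $\theta$ on $[0,1]$, and each coin is tossed $t$ times. For any closed convex class of laws, Theorem 2.4 determines the $W_1$ risk up to a factor of order $\log(2t)\log^3(2k)$.

### 2.3 Proof of Theorem 2.4

We construct a statistic $U$ with the following property: any further information about $\theta$ moves the posterior mean by a divergence at most proportional to the amount of that information. A chaining argument then bounds $\|\theta-\theta_U\|$.

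The first step is related to the pinning lemma [Montanari, 2008] and to decompositions of measures into concentrated pieces [Austin, 2018, Eldan, 2020]. It uses the mutual information bound on selection bias of Russo and Zou [2016] and Xu and Raginsky [2017]. The second step is a form of the chaining of Dudley [1967].

**Two reductions.** It suffices to bound the Bayes risk for every finitely supported prior, using randomized estimates with values in $K$. Indeed, the minimax theorem then gives the same bound on every finite subset of $K$. The risk functions of such estimates are equicontinuous on $K$, so the bound extends to all of $K$.

Next, independently replace each observation, with probability $1/2$, by a draw under $\theta^\circ$. This produces data with parameter $(\theta+\theta^\circ)/2$ in $K'=(K+\theta^\circ)/2\subset K$. Thus $R(K)\le2R(K')$ and $\varepsilon^*(K')\le\varepsilon^*(K)$. We work on $K'$, where all single observation log-likelihood ratios lie in $[-B,B]$.

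From now on $\theta$ has a finitely supported prior, and the variables $U,Z,T$ take finitely many values. Since $D(\theta,x)-D(\theta,x')$ is affine in $\theta$, every $K$-valued function $x$ of $U$ satisfies

$$\mathbb E D(\theta,x)=\mathbb E D(\theta,\theta_U)+\mathbb E D(\theta_U,x). \tag{2.3}$$

Fix $\varepsilon>\varepsilon^*$ and put $\omega(A)=A\varepsilon$.

**Lemma 2.6** (Quantization)**.** Let $m,x$ be finitely valued random points of $K$, and let $A\ge1$. There is a function $Z$ of $(m,x)$ such that
$$\|m-Z\|\le\omega(A),\qquad H(Z\mid x)\le2+2\,\mathbb E D(m,x)/A.$$
Moreover, $\|m-x\|\le2\,\omega(1+D(m,x))$.

*Proof.* Let $l\ge1$ be an integer. Any subset of $\{\theta:D(\theta,x)\le Al\}$ with pairwise distances at least $\omega(A)$ has fewer than $e^l$ points. Otherwise, shrinking it by $A$ would contradict $\varepsilon>\varepsilon^*$. Fix a maximal such subset for each pair $(x,l)$.

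Take $l=1+\lfloor D(m,x)/A\rfloor$, and let $Z$ be a point of the corresponding subset nearest to $m$. Maximality gives $\|m-Z\|\le\omega(A)$. Comparison with the distribution $(2^{-l})_{l\ge1}$ gives $H(l)\le\mathbb El$. Hence $H(Z\mid x)\le H(l)+\mathbb El\le2\,\mathbb El$.

For the last claim, apply the counting bound with $l=1$ and $A=1+D(m,x)$ to the three points $x$, $(x+m)/2$ and $m$. □

For $\lambda\ge0$ define the *net gain* of $Z$ and the *defect* of $U$ by

$$\Gamma_\lambda(Z\mid U)=\mathbb E D(\theta_{U,Z},\theta_U)-\lambda I(\theta;Z\mid U),\qquad\Delta_\lambda(U)=\sup_Z\Gamma_\lambda(Z\mid U).$$

The supremum is over all conditional laws of $Z$ given $(\theta,U)$. Thus $Z$ may depend on the true parameter. We have $0\le\Delta_\lambda(U)\le\mathbb E D(\theta,\theta_U)$. By (2.3) and the chain rule,
$$\Gamma_\lambda((T,Z)\mid U)=\Gamma_\lambda(T\mid U)+\Gamma_\lambda(Z\mid U,T),$$
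and so

$$\Delta_\lambda(U,T)\le\Delta_\lambda(U)-\Gamma_\lambda(T\mid U). \tag{2.4}$$

A *block of size $\delta$* consists of $\delta k$ of the replicates for every $i$. The next lemma shows that a fresh block can imitate a nearly optimal $Z$.

**Lemma 2.7** (One Block Reduces the Defect)**.** Let $X$ be a block of size $\delta$ that is independent of $U$ given $\theta$. Let $\gamma\ge1$ and $\beta=2\gamma(2+B)/\delta$. For every $\lambda\ge0$ there is a randomized function $T$ of $(X,U)$ such that
$$\Delta_{\lambda+\beta}(U,T)\le\Delta_\lambda(U)/\gamma.$$

*Proof.* Write $\Delta=\Delta_\lambda(U)$ and $\lambda'=\lambda+\beta$. If $\Delta=0$, take $T$ constant. Otherwise choose $Z$, independent of $X$ given $(\theta,U)$, with
$$\Gamma_{\lambda'}(Z\mid U)\ge\max\{0,\ \Delta_{\lambda'}(U)-\Delta/(2\gamma)\}.$$
Put $G=\mathbb E D(\theta_{U,Z},\theta_U)$ and $I_0=I(\theta;Z\mid U)$. Then $\lambda'I_0\le G\le\Delta+\lambda I_0$. Hence $I_0\le\Delta/\beta$, and

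$$G\le\lambda'\Delta/\beta. \tag{2.5}$$

Using new randomness, draw $T$ from the conditional law of $Z$ given $(X,U)$. Then $(X,U,T)$ and $(X,U,Z)$ have the same law. Put $J=I(X;T\mid\theta,U)$. Given $U$, both $\theta\to X\to T$ and $Z\to\theta\to X$ are Markov chains. Therefore

$$I(\theta;T\mid U)+J=I(X;T\mid U)=I(X;Z\mid U)\le I_0. \tag{2.6}$$

Let $x=\theta_U$, $m_z=\mathbb E[\theta\mid U,Z=z]$, and
$$\ell_z(\theta)=D(\theta,x)-D(\theta,m_z).$$
By (2.3), $\mathbb E\ell_Z(\theta)=G$ and $\mathbb E\ell_T(\theta)\le\mathbb E D(\theta_{U,T},\theta_U)$. We claim that

$$\mathbb E\ell_T(\theta)\ge G-\lambda'J-\frac{(2+B)G}{\delta\lambda'}. \tag{2.7}$$

Let $f_{z,j}$ be the log-likelihood ratio of $m_z$ to $x$ for the $j$th observation $X_j$ of the block. Put $s=1/(\delta\lambda')$, so that $|sf_{z,j}|\le1/2$. For fixed $\theta,U,z$, independence gives
$$\mathbb E_\theta\prod_j\big(1+sf_{z,j}(X_j)\big)\le\exp\big(s\delta\,\ell_z(\theta)\big).$$

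Now apply the Donsker–Varadhan inequality $\mathbb E_PF\le KL(P\|Q)+\log\mathbb E_Qe^F$ conditionally on $(\theta,U)$. We take $P$ to be the conditional law of $(X,T)$, and $Q$ the product of its marginals. This gives
$$\begin{aligned}
J+s\delta\,\mathbb E\ell_T(\theta)&\ge\mathbb E\sum_j\log\big(1+sf_{T,j}(X_j)\big)=\mathbb E\sum_j\log\big(1+sf_{Z,j}(X_j)\big)\\
&\ge s\delta G-s^2\,\mathbb E\sum_jf_{Z,j}(X_j)^2 .
\end{aligned}$$

Because the model is affine, the law of $X_j$ given $(U,Z)$ is its law under $m_Z$. The elementary inequality
$$r\log^2r\le(2+\log_+r)(r\log r-r+1)$$
therefore yields $\mathbb E\sum_jf_{Z,j}(X_j)^2\le(2+B)\delta G$. This proves (2.7).

When we combine (2.6) and (2.7), the terms in $J$ cancel. Using (2.5),
$$\Gamma_{\lambda'}(T\mid U)\ge G-\lambda'I_0-\frac{(2+B)\Delta}{\delta\beta}\ge\Delta_{\lambda'}(U)-\frac\Delta\gamma .$$
The lemma now follows from (2.4). □

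**Lemma 2.8** (Chaining)**.** Let $\lambda\ge1$, and let $L\ge1$ be an integer. If $\Delta_\lambda(U)\le\lambda$ and $\mathbb E D(\theta,\theta_U)\le2^L\lambda$, then
$$\mathbb E\|\theta-\theta_U\|\lesssim L\,\omega(\lambda).$$

*Proof.* Put $x=\theta_U$ and $m_0=\theta$. Given $m_j$, obtain $Z_j$ by applying Lemma 2.6 to $(m_j,x)$ with $A=4\lambda$. Then set $m_{j+1}=\mathbb E[\theta\mid U,Z_j]$.

The $\sigma$-fields $\sigma(U,Z_j)$ decrease, so $m_{j+1}=\mathbb E[m_j\mid U,Z_j]$. Thus both $m_j$ and $m_{j+1}$ are within $\omega(4\lambda)$ of $Z_j$.

Let $\rho_j=\mathbb E D(m_j,x)$. The bound on the defect gives
$$\rho_{j+1}\le\lambda+\lambda H(Z_j\mid U)\le3\lambda+\rho_j/2,$$
and hence $\rho_L\le7\lambda$. By the last claim of Lemma 2.6 and the concavity of $\omega$,
$$\mathbb E\|\theta-x\|\le2L\,\omega(4\lambda)+2\,\omega(1+7\lambda).\qquad\square$$

*Proof of Theorem 2.4.* Let $L=\lceil\log_2(2nk)\rceil$, $b=\min(k,L)$ and $\gamma=2n^{1/k}$, so that $\gamma^b\ge nk$. Take $b$ disjoint blocks of size $\delta=\lfloor k/b\rfloor/k\ge1/(2L)$.

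Start with constant $U$ and $\lambda=0$. The defect is then at most $nkB$, because $D\le nkB$. Apply Lemma 2.7 to each block in turn. We obtain a randomized statistic $U$ with
$$\Delta_\lambda(U)\le B\le\lambda,\qquad\lambda=b\beta\lesssim Bn^{1/k}L^2.$$
Lemma 2.8 bounds the Bayes risk by $CL\lambda\varepsilon$. Let $\varepsilon\downarrow\varepsilon^*$. □

## 3 APPLICATION TO THE GAUSSIAN SEQUENCE MODEL

Gaussian noise can be split into independent copies, so no replication is needed. We allow indirect observations

$$Y\sim\mathcal N(\mathbf A\theta,\mathbf I_n),\qquad\theta\in K, \tag{3.1}$$

where $\mathbf A$ is any continuous linear map into $\mathbb R^n$. This includes (1.1), linear regression, and noise with any known nonsingular covariance.

**Theorem 3.1** (Gaussian Noise, Arbitrary Norm)**.** In model (3.1), for every compact convex $K$ and every continuous seminorm,
$$\varepsilon^*/72\le R\le C\log^2(2n)\,\varepsilon^*.$$

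*Proof.* Fix a finitely supported prior as before. Now $D(\theta,x)=|\mathbf A(\theta-x)|^2/2$, so shrinking by $\sqrt A$ divides divergences by $A$. Lemmas 2.6 and 2.8 therefore hold with $\omega(A)=\sqrt A\,\varepsilon$.

A block of size $\delta$ now means $X\sim\mathcal N(\mathbf A\theta,\mathbf I_n/\delta)$. Lemma 2.7 holds with $B=0$, and only (2.7) needs a new argument. Put
$$\widehat\ell_z=\tfrac12\big(|X-\mathbf Ax|^2-|X-\mathbf Am_z|^2\big).$$
For fixed $\theta,U,z$, the difference $\widehat\ell_z-\ell_z(\theta)$ is centered Gaussian with variance $2D(m_z,x)/\delta$. The Donsker–Varadhan inequality gives
$$\mathbb E\big[\widehat\ell_T-\ell_T(\theta)\big]\le\lambda'J+\frac{\mathbb E D(m_T,x)}{\delta\lambda'}.$$
Since $(X,U,T)$ and $(X,U,Z)$ have the same law, $\mathbb E\widehat\ell_T=\mathbb E D(m_T,x)=G$. This proves (2.7).

Let $L=\lceil\log_2(2n)\rceil$. Take independent $g_0,\dots,g_L\sim\mathcal N(0,(L+1)\mathbf I_n)$, with average $\bar g$. Given $\theta$, the vectors $X_j=Y+g_j-\bar g$ are independent blocks of size $1/(L+1)$.

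Let $U_0$ be a support point $u$ of the prior that minimizes $|X_0-\mathbf Au|$. Then
$$\mathbb E D(\theta,\theta_{U_0})\le\mathbb E D(\theta,U_0)\le2n(L+1).$$
Starting from $U_0$, apply Lemma 2.7 with $\gamma=2$ to $X_1,\dots,X_L$. The resulting statistic satisfies the hypotheses of Lemma 2.8 with $\lambda=8L(L+1)$. The Bayes risk is thus at most $CL^2\varepsilon$. □

On $[1/4,3/4]^n$, the divergence for $k$ tosses per coin is of order $k|p-p'|^2$. By shrinking, its Fano radius is within a constant factor of the Gaussian one. Theorems 2.4 and 3.1 then give the following comparison.

**Corollary 3.2** (Binomials and Gaussians)**.** Let $K\subset[1/4,3/4]^n$ be compact and convex, and let $k\ge\log n$. In every seminorm, the minimax risks with $k$ tosses per coin and with $\mathcal N(0,1/k)$ noise agree up to a factor $C\log^4(2nk)$.

With one toss this fails, although Bernoulli errors are independent, bounded, and of smaller variance than the errors in (1.1).

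**Theorem 3.3** (One Toss Can Be Polynomially Worse)**.** There is $c>0$ with the following property. For all sufficiently large $n$, there are a compact convex $K\subset[1/4,3/4]^n$ and an orthogonal projection $\Pi$ such that, for the seminorm $\|p\|=|\Pi p|$,
$$R_{\text{one toss}}\ \ge\ n^c\max\big\{R_{\text{two tosses}},\ R_{\text{Gaussian}},\ \varepsilon^*_{\text{one toss}}\big\}>0.$$
Here $R_{\text{Gaussian}}$ is the risk in (1.1).

The proof is in Supplement C. In the example, a good estimate selects a direction from the data and then measures the signal along it. Unequal variances correlate the errors of these two operations, and one toss does not reveal the correlation. Baraud [2026] shows that heteroscedasticity can harm unimodal least squares, whereas Theorem 3.3 applies to all estimates.

## 4 DISCUSSION

For the models in Theorems 2.1 and 3.1, and in Theorem 2.4 with $k\ge\log n$, finding the minimax rate up to logarithms reduces to a packing problem. In these cases, lower bounds based on mixtures or on Assouad's cube can improve on Fano's bound only by logarithmic factors.

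Several questions remain. The optimal power of $\log n$ in Theorem 2.1 lies between $1/2$ and $5/2$. We do not know whether that theorem extends to all $\ell_p$ losses. Theorem 3.3 shows that some polynomial factor is needed in Theorem 2.4 when $k=1$, but the right factor for $2\le k<\log n$ is open. It would also be useful to know when these rates can be attained in polynomial time.

## SUPPLEMENT

### A Proof of Theorem 2.1

A single toss cannot be split into independent blocks. Instead we reveal the heads gradually, and charge the resulting errors to the $\ell_2$ risk itself.

Make the two reductions of Section 2.3 with $B=\log(4n)$. By exchanging heads and tails where necessary, we may assume $\theta^\circ_i\le1/2$ for all $i$. Discard the coordinates with $\theta^\circ_i=0$, which vanish on $K$. All probabilities now lie in $(0,3/4]$.

Let $\psi(u,v)=u\log(u/v)-u+v$. We use the elementary bounds

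$$\max\Big\{(\sqrt u-\sqrt v)^2,\ \frac{(u-v)^2}{2\max(u,v)}\Big\}\le\psi(u,v)\le\frac{(u-v)^2}v. \tag{A.1}$$

Together with Pinsker's inequality, they give $2|p-x|^2\le D(p,x)\lesssim\sum_i\psi(p_i,x_i)$.

**Construction.** Let $V_i$ be independent uniform variables on $[0,1]$, and put
$$S_t=\{i:O_i=1,\ V_i\le t\}.$$
Let $L=\lceil\log_2(2n)\rceil$ and $\delta=\tau/L$. The numbers $\tau\le1/2$ and $A\ge1$ will be chosen below, as will deterministic times $t_0=0$ and $t_{j+1}\in(t_j,t_j+\delta)$ for $j<L$.

Put $\mathcal F_j=\sigma(S_{t_1},\dots,S_{t_j})$ and $x_j=\mathbb E[p\mid\mathcal F_j]$. Earlier sets are random thinnings of later ones, so $x_j=\mathbb E[p\mid S_{t_j}]$.

Start from $m_0=p$. Obtain $Z_j$ by applying Lemma 2.6 to $(m_j,x_j)$, and set $m_{j+1}=\mathbb E[p\mid Z_j,\mathcal F_{j+1}]$. The variable $Z_j$ is measurable with respect to the $\sigma$-field that defines $m_j$. By orthogonality,
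$$\mathbb E|p-m_{j+1}|^2\le\mathbb E|p-Z_j|^2\le\mathbb E|p-m_j|^2+A^2\varepsilon^2.$$
Hence

$$\mathbb E|p-m_j|^2\le w^2:=LA^2\varepsilon^2\qquad(j\le L). \tag{A.2}$$

It remains to control $\rho_j=\mathbb E D(m_j,x_j)$. Note that $\rho_0=\sum_iI(p_i;O_i)\le n$.

**Choice of $t_{j+1}$.** For $t>t_j$ let $\mathcal G_t=\sigma(\mathcal F_j,S_t)$ and $\varphi(y)=y/(1-ty)$. Given $p$ and $\mathcal G_t$, each $i\notin S_t$ belongs to $S_{t+h}$ independently, with probability $h\varphi(p_i)$. Put
$$u_i=\mathbb E[\varphi(p_i)\mid Z_j,\mathcal G_t],\qquad v_i=\mathbb E[\varphi(p_i)\mid\mathcal G_t].$$

The variable $Z_j$ is a function of $p$ and $\mathcal F_j$, and $S_t$ is independent of $Z_j$ given $\mathcal G_{t+h}$. Expanding to first order in $h$,
$$H(Z_j\mid\mathcal G_t)-H(Z_j\mid\mathcal G_{t+h})=I(Z_j;S_{t+h}\mid\mathcal G_t)=h\,\mathbb E\sum_{i\notin S_t}\psi(u_i,v_i)+o(h).$$

All the probabilities involved are polynomials in $t$, and each is either identically zero or positive on $(t_j,1)$. So $H(Z_j\mid\mathcal G_t)$ is differentiable there and continuous at $t_j$. The mean value theorem gives $t=t_{j+1}\in(t_j,t_j+\delta)$ with

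$$\mathbb E\sum_{i\notin S_t}\psi(u_i,v_i)\le\frac{H(Z_j\mid\mathcal F_j)}\delta\le\frac{2+2\rho_j/A}\delta. \tag{A.3}$$

For the next two steps write $m=m_{j+1}$, $x=x_{j+1}$, $S=S_t$ and $r^2=\mathbb E|p-x|^2$. The subscript $i$ denotes a coordinate.

**Coordinates outside $S$.** If $m_i\ge8x_i$, then $u_i\ge m_i$ and $v_i\le2x_i$. Thus $u_i\ge4v_i$, and
$$\psi(m_i,x_i)\le u_i\log(2u_i/v_i)\lesssim\psi(u_i,v_i).$$
Otherwise, since $y\mapsto\sqrt{\varphi(y^2)}$ has derivative at least $1$, (A.1) gives
$$\psi(m_i,x_i)\lesssim\big(\sqrt{\varphi(m_i)}-\sqrt{\varphi(x_i)}\big)^2\lesssim\psi(u_i,v_i)+|u_i-\varphi(m_i)|+|v_i-\varphi(x_i)|.$$
As $0\le\varphi''\le16t$, each of the last two terms has expectation at most $8t\,\mathbb E(p_i-x_i)^2$. By (A.3),
$$\mathbb E\sum_{i\notin S}\psi(m_i,x_i)\lesssim\frac{1+\rho_j/A}\delta+\tau r^2.$$

**Coordinates in $S$.** Let $y_i=\mathbb E[p_i\mid S\setminus\{i\}]$. We use Jensen's inequality, the fact that the conditional mean minimizes the expected value of $\psi$, and independence of the coordinates given $p$. These give, in that order,
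$$\mathbb E\,\mathbb 1_{i\in S}\,\psi(m_i,x_i)\le\mathbb E\,\mathbb 1_{i\in S}\,\psi(p_i,x_i)\le\mathbb E\,\mathbb 1_{i\in S}\,\psi(p_i,y_i)=t\,\mathbb E\,p_i\psi(p_i,y_i).$$

We have $p_i\psi(p_i,y_i)\le4B(p_i-y_i)^2$. This follows from (A.1) if $p_i\le2y_i$, and from $\psi(p_i,y_i)\le Bp_i$ otherwise.

On the event $i\notin S$, the coordinate $x_i$ equals a function $\tilde x_i$ of $S\setminus\{i\}$. Therefore
$$\mathbb E(p_i-x_i)^2\ge\mathbb E\,(1-tp_i)(p_i-\tilde x_i)^2\ge\tfrac12\,\mathbb E(p_i-y_i)^2.$$
It follows that $\mathbb E\sum_{i\in S}\psi(m_i,x_i)\le8\tau Br^2$.

**Conclusion.** By orthogonality and (A.2), $r^2\le w^2+\rho_{j+1}/2$. Thus, for an absolute constant $C_1\ge2$,
$$\rho_{j+1}\le C_1\Big[\frac{1+\rho_j/A}\delta+\tau B\Big(w^2+\frac{\rho_{j+1}}2\Big)\Big].$$
Choose $\tau=1/(C_1B)$ and $A=4C_1/\delta$. Then $\rho_{j+1}\le\rho_j/2+A/2+2w^2$, and so $\rho_L\le1+A+4w^2$.

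By (A.2), Pinsker's inequality and Lemma 2.6,
$$\mathbb E|p-x_L|\le w+\min\big\{\sqrt{\rho_L},\ 2\varepsilon(1+\rho_L)\big\}\lesssim w.$$
Here we use the first entry of the minimum if $w^2\ge A$, and the second otherwise. Finally $w\lesssim L^{3/2}B\varepsilon$, and we let $\varepsilon\downarrow\varepsilon^*$. □

### B Proof of Proposition 2.3

Let $J$ be maximal with $\sum_{j=1}^J4^j\le n$. At level $j\le J$ take $2^j$ groups of $2^j$ coins. The coins of a group share a probability $2^{-j}u$, where each group has its own parameter $u\in[1/2,1]$. Set the remaining probabilities to zero. Writing $u^{(j)}$ for the parameters at level $j$, and using (A.1),
$$|p-p'|^2=\sum_j2^{-j}|u^{(j)}-u'^{(j)}|^2,\qquad D(p,p')\ge\tfrac12|u-u'|^2.$$

**The risk.** Let the parameters be independent and uniform on $\{1/2,1\}$. Under either value, a group shows no heads with probability at least $1/4$. We may therefore generate the data by *erasing* each group independently with probability $1/4$, where an erased group shows no heads regardless of its parameter.

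Switching the parameters of all erased groups preserves the joint law of the parameters and the data. The squared distance moved has mean $J/16$ and is at most $J/4$. The expected distance is thus at least $\sqrt J/8$, and $R\ge\sqrt J/16$.

**The Fano radius.** Take $M$ points within divergence $\kappa=\log M$ of a center. Their parameters lie in a Euclidean ball of radius $\sqrt{2\kappa}$. Choose the integer $j_0$ with $4\cdot2^{j_0}\le\kappa<8\cdot2^{j_0}$. Levels above $j_0$ contribute at most $8$ to the squared distance from the center.

At each level $j\le j_0$, cover the ball by at most $(3\cdot2^{j_0-j})^{2^j}$ balls of radius $2^{j-j_0}\sqrt{2\kappa}$. These levels contribute at most $32$ to the squared covering radius. The logarithm of the size of the product cover is at most $2^{j_0}\cdot2\log6<\kappa$. So two of the $M$ points share a cell, and $\varepsilon^*\le2\sqrt{40}$. □

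### C Proof of Theorem 3.3

**The set.** Let $d$ be large, and put
$$h=d^{1/10},\qquad\eta=h/\sqrt d,\qquad N=2d^{10}.$$
We use $4d^2$ groups of $N$ coins, so that $n=8d^{12}$. Other values of $n$ are reached by adding known fair coins.

Index the groups by $r=(i,j,o,\pm)$, where $i,j\in[d]$ and $o\in\{1,2\}$. Let $(l,l')=(i,j)$ if $o=1$, and $(l,l')=(j,i)$ if $o=2$. Define $\Phi:\mathbb R^{4d^2}\to\mathbb R^{d\times d}\times\mathbb R^d$ to have $r$th column
$$\Big(\tfrac12e_ie_j^\top,\ \pm\tfrac1{2\sqrt d}\,e_l\Big).$$
Then $\Phi\Phi^\top=\mathbf I$. Put
$$y_r(p)=\frac2{\sqrt N}\sum_{t\in\text{group }r}\Big(p_t-\frac12\Big),\qquad(W(p),v(p))=\Phi\,y(p),$$
$$K=\big\{p\in[1/4,3/4]^n:\ W=W^\top,\ \ vv^\top\preceq\eta W,\ \ \operatorname{tr}W\le2\eta d\big\}.$$

This set is compact and convex. The loss is the Euclidean error in $v$, which is twice the length of an orthogonal projection of the error in $p$. We show that the one toss risk is $\gtrsim h$, and that the three quantities in the maximum are $\lesssim\sqrt h$. They are positive because $v$ is not constant on $K$.

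**Two tosses and Gaussian noise.** The first toss yields $W+E$, where $E$ has independent centered entries with bounded sub-Gaussian norms. Such a matrix satisfies $\mathbb E\|E\|_{op}\lesssim\sqrt d$ [Vershynin, 2018, Theorem 4.4.5].

Let $P$ project onto the top $\lceil h\rceil$ eigenvectors of the symmetric part of $W+E$. Since $W\succeq0$, Weyl's inequality gives
$$|(\mathbf I-P)v|^2\le\eta\,\|(\mathbf I-P)W(\mathbf I-P)\|_{op}\le\eta\Big(\frac{2\eta d}h+2\|E\|_{op}\Big).$$
The right side has expectation $\lesssim h$.

The second toss yields $v+g$, where $g$ is centered, independent of $P$, and has covariance $\preceq\mathbf I$. Hence $\mathbb E|P(v+g)-v|^2\lesssim h$.

The same estimate works in (1.1), after splitting $Y$ into two independent copies of variance $2$. Finally, shrinking by $2$ and Proposition 2.2 give
$$\varepsilon^*_{\text{one toss}}\le2\,\varepsilon^*_{\text{two tosses}}\lesssim\sqrt h.$$

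**A prior for one toss.** Let $a$ be a uniform sign, and let $z\in\mathbb R^d$ and $\xi\in\mathbb R^{4d^2}$ be standard Gaussian, all independent. Put $\sigma^2=0.9$, $Q=\mathbf I-\Phi^\top\Phi$, and
$$\mu=\sigma\,(\eta zz^\top,\,-a\eta z),\qquad y=\Phi^\top\mu+d^2Q\xi,\qquad s_r^2=\sigma^2\big(1\pm2\sqrt d\,a\eta^2z_{l'}\big).$$
The sign in $s_r^2$ is the sign of the group $r$.

With probability $1-o(1)$ we have $|z|^2\le2d$, $\|z\|_\infty\le d^{1/5}$ and $\|y\|_\infty\le d^4$. Off this event set $p\equiv1/2$. On it, define $b_r\ge0$ by
$$b_r^2=1-s_r^2-y_r^2/N=0.1+o(1).$$
Split each group independently into two uniformly random halves. Give the halves of group $r$ the probabilities
$$\frac12+\frac{y_r}{2\sqrt N}+\frac{b_r}2\qquad\text{and}\qquad\frac12+\frac{y_r}{2\sqrt N}-\frac{b_r}2.$$
Then $y(p)=y$, $(W(p),v(p))=\mu$ and $p\in K$. Given $p$, the normalized count $y_r(O)$ has mean $y_r$ and variance $s_r^2$.

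Given the counts and $(a,z,\xi)$, the heads are placed uniformly within each group. Thus only the counts carry information about $v$. We now make three replacements. Each changes the joint law of $v$ and the observations by $o(1)$ in total variation.

1. A sum of independent Bernoulli variables with variance $V$ is within $C/\sqrt V$ in total variation of the Gaussian with the same mean and variance, rounded to the nearest integer [Chen et al., 2011, Theorem 7.1]. The total error over all groups is $O(d^2/\sqrt N)$. Removing the rounding can only help, so we may assume that $y+e$ is observed. Given $(a,z,\xi)$, the coordinates $e_r\sim\mathcal N(0,s_r^2)$ are independent.

2. The component $Q(y+e)=d^2Q\xi+Qe$ may be replaced by $d^2Q\xi$, at a cost $\lesssim\mathbb E|e|/d^2=O(1/d)$. It then carries no information. This leaves the observation $\Phi(y+e)=\mu+\Phi e$.

3. Given $(a,z)$, the covariance of $\Phi e/\sigma$ has identity diagonal blocks. Its cross block is the map $\mathcal Cg=a\eta^2(gz^\top+zg^\top)$. Hence $\Phi e/\sigma=(\mathcal Cg+\widetilde E,\,g)$, where $g$ is standard Gaussian and $\widetilde E\sim\mathcal N(0,\mathbf I-\mathcal C\mathcal C^\top)$ is conditionally independent of $g$. Put
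$$x=z+a\eta g,\qquad w=g-a\eta z.$$
The observation divided by $\sigma$ equals
$$\big(\eta xx^\top-\eta^3gg^\top+\widetilde E,\ \ w\big).$$
Condition on $(a,z,g)$. By the Gaussian formula for the divergence and Pinsker's inequality, replacing $\widetilde E-\eta^3gg^\top$ by an independent standard Gaussian matrix $E'$ costs
$$\lesssim\|\mathcal C\mathcal C^\top\|_F+\eta^3|g|^2\lesssim\sqrt d\,\eta^4|z|^2+\eta^3|g|^2.$$
This has expectation $O(d^{-1/10})$.

The observation is now a function of $(x,w,E')$. For either sign $a$, we have $(x,w)\sim\mathcal N(0,(1+\eta^2)\mathbf I_{2d})$. So $a$ is independent of $(x,w,E')$. On the other hand,
$$v=-\sigma a\eta z=-\frac{\sigma\,(a\eta x-\eta^2w)}{1+\eta^2}.$$

Given $(x,w,E')$, the two equally likely values of $v$ are at distance $2\sigma\eta|x|/(1+\eta^2)$. This exceeds $h$ with probability $1-o(1)$. Every estimate therefore errs by at least $h/2$ with probability at least $1/2-o(1)$.

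The ratio in the theorem is thus $\gtrsim\sqrt h\gtrsim n^{1/240}$. □
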